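# Computability of Reinforcement Learning Under Per-Episode Probabilistic Constraints Without Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning in a finite Markov decision process (MDP) that is never reset and whose transition probabilities lie between given rational bounds. A bounded temporal logic constraint must hold in every episode with a desired probability, taken over the whole learning process. This requirement is feasible exactly up to a critical probability. We show that it can be feasible and still be out of reach of every algorithm. In one fully known, communicating MDP, a one-step constraint can be satisfied with probability 1/2 in every episode, but every randomized program falls below 1/2 in some episode. We also show that any positive margin removes this obstacle, provided that all models within the bounds have the same maximal end components and periods. The critical probability is then computable, and a finite-memory learner can be synthesized for every smaller probability. If these models are also communicating and aperiodic, and rewards come from a known finite set, a computable learner maintains any such probability while converging to the optimal constrained average reward.

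## I. Introduction

A robot that learns during a recurring mission has to keep performing the mission while it explores. It is usually not returned to its initial position between repetitions. Its choices in one episode therefore limit what it can guarantee in later ones.

Several approaches provide guarantees during reinforcement learning (RL). Episodic constrained MDPs can be learned with no violation, with high probability, when the system is reset and a strictly safe policy is given (e.g., [4]). Shields override unsafe actions [5], and recent shields enforce probabilistic safety in known [6] and uncertain [7] MDPs. For finitely many candidate models, the best worst-case probability of a parity objective can be approximated [8]. The specifications in [6]–[8] bound the probability of a single event, whereas a recurring mission imposes one bound per episode.

Per-episode guarantees for bounded temporal logic (TL) constraints are developed in [2] and by Lin, Koochakzadeh, Yazıcıoğlu and Aksaray [1]. In [1], the prior information is an interval for each transition probability, and each episode begins where the previous one ended. Their guarantee applies when a worst-case recursion certifies the desired probability from every starting state. For a known model, the requirement is an instance of distributional safety [9], [10]. It is shown in [10] that safe policies may need infinite memory, and sound but generally incomplete synthesis methods are given. Approximation results are available for Markov chains without control [11].

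This paper asks when the problem of [1] can be solved by an algorithm. It goes beyond [1] and [10] in three respects.

1. We assume that the intervals determine the maximal end components and their periods. Then a learner that is safe for $O(\epsilon^{-2}\log(1/\epsilon))$ episodes can be made safe forever at a loss of $\epsilon$. This gives a synthesis method that succeeds at every probability below the largest feasible one (Theorems 1 and 2).
2. For communicating aperiodic models, the optimal constrained average reward can be learned at every such probability. No safe policy has to be supplied (Theorem 3).
3. The margin cannot be removed. We construct a known finite MDP that has a safe policy but no computable one (Theorem 4). It follows that the optimal policy sought in [1] can be uncomputable even when the sufficient condition of [1] holds (Corollary 1).

The positive results concern computability, and we do not claim that the algorithms are efficient.

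## II. Preliminaries: Bounded Temporal Logic and End Components

A bounded TL formula $\phi$ with time bound $T$, such as a Time Window Temporal Logic formula [3], determines a set of label sequences of length $T$. We use no other property of the logic.

An MDP is a tuple $M=(S,A,\Delta,R)$ with finite state and action sets, transition probabilities $\Delta(s,a,s')$, and rewards $R(s,a)$. We write $n=|S|$.

**Definition 1 (End Component [12]).** The graph of a set of state-action pairs has an edge $s\to s'$ whenever $\Delta(s,a,s')>0$ for some pair $(s,a)$ in the set. A nonempty set is an *end component* if no edge leaves its states and its graph is strongly connected. Maximal end components (MECs) have disjoint state sets. A pair is *internal* if it belongs to a MEC, and is an *exit* otherwise.

The *period* of a MEC is the greatest common divisor of its cycle lengths. Its states split into that many *cyclic classes*, which internal actions visit in rotation. An MDP is *communicating and aperiodic* if $S\times A$ is a MEC of period one. To *walk* in a MEC means to choose uniformly among the internal actions at every step.

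## III. Problem Statement

We are given $S$, $A$, an initial state, the state labels, and $\phi$. We are also given bounds $\Delta_{min},\Delta_{max}$ whose entries are multiples of $1/q$ for an integer $q$. A model is *admissible* if $\Delta_{min}\le\Delta\le\Delta_{max}$ and $R$ takes values in a given finite set of rationals in $[0,1]$. The set $\mathcal M$ of admissible models is assumed nonempty. The true model is a fixed, unknown member of $\mathcal M$.

A *learner* $\pi$ maps each history of states, actions and rewards to a distribution over actions. Learners that use private randomness can be put in this form by conditioning on the history. A learner has *finite memory* if a randomized finite-state machine implements it. It is *computable* if it is implemented by a program that can flip fair coins and almost surely returns each action in finite time.

The system follows a single trajectory $s_0,s_1,\dots$, and episode $m\ge1$ consists of $s_{(m-1)T+1},\dots,s_{mT}$. Let $P_m(\pi,M)$ be the probability that the labels of episode $m$ satisfy $\phi$. This probability is not conditioned on earlier episodes.

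**Problem 1.** Given a rational $Pr_{des}\in(0,1]$, find a learner that is *safe*, meaning that
$$P_m(\pi,M)\ge Pr_{des}\qquad\text{for all }m\ge1,\ M\in\mathcal M, \tag{1}$$
and that collects as much reward as possible.

We consider two reward criteria. The first is the discounted reward $E[\sum_t\gamma^t r_t]$ used in [1], with rational $\gamma\in(0,1)$. The second is the average reward $\limsup_t\frac1tE[\sum_{i<t}r_i]$. Let $J^*(M)$ be the supremum of the average reward over learners that satisfy (1) in the single model $M$.

**Definition 2 (Critical Probability).** The critical probability is
$$\theta^*=\sup_\pi\ \inf_{M\in\mathcal M}\ \inf_{m\ge1}P_m(\pi,M).$$

The learners form a compact product of simplices, and each $P_m(\cdot,M)$ is continuous. The infimum is thus upper semicontinuous in $\pi$, so the supremum is attained. Hence a safe learner exists if and only if $Pr_{des}\le\theta^*$.

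Our positive results use the following condition.

**Assumption 1.** All admissible models have the same MECs, with the same periods.

This holds if $\Delta_{min}>0$ wherever $\Delta_{max}>0$, and in particular for known models. It also holds if the transitions with $\Delta_{min}>0$ form a strongly connected aperiodic graph on $S$. An example is a grid in which the intended moves connect all cells, the robot can stay in place, and each unintended move has probability in $[0,\epsilon]$.

The cyclic classes are then also common to all models. Indeed, the average of two admissible models is admissible, contains both graphs, and has the same periods.

## IV. Proposed Approach

Assumption 1 is in force throughout this section. We first obtain constants that are valid for all admissible models. Distances between distributions are in total variation.

**Lemma 1.** One can compute $c\ge0$, an integer $D$, and $\rho>0$ such that the following hold in every admissible model, with $\delta(W)=(1-\rho)^{\lfloor W/D\rfloor}$.

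(a) Every learner takes at most $c$ exits in expectation.

(b) Two walks started in the same cyclic class have distributions within $\delta(W)$ after $W$ steps.

(c) Let $X_0,\dots,X_W$ be a fixed path in a MEC. A walk $Z$ started in the class of $X_0$ satisfies $Z_i=X_i$ for some $i\le W$, except with probability at most $\delta(W)$.

*Proof.* The admissible values of a row $\Delta(s,a,\cdot)$ form a polytope whose vertices have entries that are multiples of $1/q$. The row is a convex combination of at most $n$ vertices, one of which has weight at least $1/n$. Choosing this vertex for each row gives an admissible model $V$. Every transition that is possible in $V$ has probability at least $\kappa=1/(nq)$ under $\Delta$.

(a) Regard each MEC, and each state outside the MECs, as one node. Repeatedly delete a node all of whose exits have a $V$-successor in a previously deleted node.

Suppose that this process stops with some nodes remaining. Each of them then has an exit whose $V$-successors all lie in remaining nodes. Choose one such exit per node and take a bottom strongly connected component of the resulting graph. Its chosen exits and internal pairs form an end component of $V$ that contains an exit, which is impossible.

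Hence all nodes are deleted. Rank them $1,2,\dots$ in order of deletion. The first node has no exit, and every exit lowers the rank with probability at least $\kappa$. By induction, from rank $r$ the probability of fewer than $r$ further exits is at least $\kappa^{r-1}$. The probability of at least $jn$ exits is therefore at most $(1-\kappa^n)^j$, and $c=n\kappa^{-n}$ suffices.

(b), (c) In a strongly connected graph and for all large $D$, every state has a path of length exactly $D$ to every state in the class $D$ steps ahead. There are finitely many graphs on at most $n$ states, so a common $D$ can be computed. Applying this to $V$ shows that a walk reaches each such state in $D$ steps with probability at least $\rho=(\kappa/|A|)^D$. Attempting to couple the two walks every $D$ steps gives (b). Comparing $Z$ with $X$ every $D$ steps gives (c). ∎

### A. From Finitely Many Episodes to All Episodes

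Alg. 1 runs a given learner until a random time and then repeats one stretch of its behavior forever. It uses no estimate of the model and depends on $\phi$ only through $T$.

> **Alg. 1: Record and Replay**
>
> *Input:* a learner $\pi$ and integers $H,w,b,k$. Set $W=wT$ and $B=bT$.
>
> 1. Draw $U$ uniformly from $\{H,\dots,H+kb-1\}$.
> 2. Follow $\pi$ for $U$ episodes and store the history $h$.
> 3. Divide the remaining time into blocks of $B$ steps, and execute lines 4–7 in each block.
> 4. In the first block, follow $\pi$ for $W$ steps. Store these steps as $X$, with states $X_0,\dots,X_W$. If $\pi$ proposes an exit during them, abandon the procedure and play a fixed action forever.
> 5. In a later block, walk until the first offset $\tau\le W$ at which the state equals $X_\tau$. Give $\pi$ the history $h$ followed by the first $\tau$ steps of $X$. If there is no such $\tau$, go to line 7.
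> 6. Follow $\pi$, extending its history by the observed steps. Stop at offset $B-W$, or when $\pi$ proposes an exit, which is not executed.
> 7. Walk until the block ends.

Without resets, the system cannot in general be returned to a chosen state at a chosen time. Line 5 instead intercepts the recorded path. Line 7 makes the start of the next block almost independent of the recording, so that the interception introduces little bias. Line 1 spreads the cost of these two phases over all episodes.

**Theorem 1.** Under Assumption 1, for every rational $\epsilon\in(0,1/2)$ one can compute $w,b,k$ such that $N=(k+1)b=O(\epsilon^{-2}\log(1/\epsilon))$ and the following holds. For every learner $\pi$ and every $H\ge0$, Alg. 1 defines a finite-memory learner $\pi'$ that agrees with $\pi$ in the first $H$ episodes and satisfies
$$\inf_{m\ge1}P_m(\pi',M)\ \ge\ \min_{m\le H+N}P_m(\pi,M)-\epsilon\qquad\text{for all }M\in\mathcal M. \tag{2}$$
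The implied constant depends only on $n$, $|A|$ and $q$.

*Proof.* Take the least positive integers $w,b,k$ such that $\delta:=\delta(wT)\le\epsilon/6$, $b\ge6w/\epsilon$, $b$ is a multiple of all periods, and $k\ge6c/\epsilon$. The algorithm stores only bounded counters and histories of bounded length, so it has finite memory. It agrees with $\pi$ for $H$ episodes because $U\ge H$.

Fix $M$ and $m$, and let $\theta$ be the minimum in (2). Let $e_U$ be the probability that $\pi$, run without modification, takes an exit at a time in $[UT,UT+B)$. Each time belongs to at most $b$ of these intervals. Lemma 1(a) therefore gives $E[e_U]\le c/k$.

Condition on $U$. If $m\le U$, the satisfaction probability is $P_m(\pi,M)\ge\theta$. Otherwise, episode $m$ has position $j=1+((m-U-1)\bmod b)$ in its block, and there are three cases.

**Case (a): $j\le w$ or $j>b-w$.** Since $U\bmod b$ is uniform, these values of $U$ have total probability at most $2w/b$.

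**Case (b): $w<j\le b-w$, in the first block.** Up to the end of episode $m$, the trajectory is that of $\pi$ unless an exit is proposed in the block. The satisfaction probability is at least $\theta-e_U$.

**Case (c): $w<j\le b-w$, in a later block.** Condition also on $h$. Regard $X$ as an unrestricted $W$-step continuation of $h$ under $\pi$, so that the procedure is abandoned exactly when $X$ contains an exit.

If $X$ contains no exit, the system stays in one MEC forever. The period divides $B$, so the cyclic class at each offset is determined by $h$. The trajectory in the current block depends on the past only through $h$, $X$ and the first state of the block. That state was produced by $W$ final steps of walking. By Lemma 1(b), its distribution given $(h,X)$ is within $\delta$ of $\nu_h$, the distribution of a $B$-step walk from the last state of $h$.

At a cost of $\delta$, we may thus start the block from a sample of $\nu_h$ that is independent of $X$. (If $h$ ends outside the MECs, then $X$ surely contains an exit and any $\nu_h$ will do.) Generate a full walk $Z_0,\dots,Z_W$ from this sample, independently of $X$. Let $\tau$ be the first index with $Z_\tau=X_\tau$, or $W$ if there is none.

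Given $Z$, the index $\tau$ is a stopping time for $X$. Let $Y$ consist of the first $\tau$ steps of $X$ followed by a fresh, unrestricted continuation under $\pi$, for $B$ steps in total. Then $Y$ has exactly the distribution of a continuation of $h$ under $\pi$.

The actual states agree with those of $Y$ at offsets $W,\dots,B-W$ unless one of three events occurs:

- $X$ contains an exit;
- $Y$ contains an exit;
- $X$ contains no exit and $Z$ does not meet it.

After averaging over $h$, these have probabilities at most $e_U$, $e_U$ and $\delta$, the last by Lemma 1(c). The $j$-th episode of $Y$ satisfies $\phi$ with probability $P_{U+j}(\pi,M)\ge\theta$, since $U+j\le H+N$. The satisfaction probability in this case is therefore at least $\theta-2e_U-2\delta$.

Averaging over $U$ gives $P_m(\pi',M)\ge\theta-2w/b-2c/k-2\delta\ge\theta-\epsilon$. ∎

### B. Evaluation of the Critical Probability

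Theorem 1 reduces (1) to a finite horizon, where learners have a linear description known as the sequence form [13]. Let $z(h)$ be the product of the learner's action probabilities along a history $h$, and let $z(h,a)=z(h)\pi(a\mid h)$. The weights that arise in this way are exactly the nonnegative solutions of
$$z(s_0)=1,\qquad \sum_a z(h,a)=z(h),\qquad z(h,a,r,s')=z(h,a). \tag{3}$$

Let $p_M(h)$ be the product of the transition probabilities along $h$, or zero if the rewards in $h$ disagree with $M$. Then $h$ has probability $z(h)p_M(h)$. Let $\mathcal H_m$ be the set of histories of length $mT$ whose last episode satisfies $\phi$.

Given $\epsilon$, take $N$ from Theorem 1 and a multiple $Q\ge nNT/\epsilon$ of $q$. Let $\mathcal M_Q$ be the finite set of admissible models whose transition probabilities are multiples of $1/Q$. We solve the following linear program over histories of length at most $NT$:
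$$\hat\theta=\max\Big\{\theta:\ z\ge0\text{ satisfies (3)},\ \sum_{h\in\mathcal H_m}z(h)p_M(h)\ge\theta\ \text{ for all }m\le N,\ M\in\mathcal M_Q\Big\}. \tag{4}$$

**Theorem 2.** Under Assumption 1, the following can be computed from the problem data.

(a) The critical probability $\theta^*$, to any accuracy.

(b) For any $Pr_{des}<\theta^*$, a safe finite-memory learner with rational probabilities.

(c) For any $Pr_{des}<\theta^*$ and rational $\epsilon'>0$, a finite list of such learners with the following property. For every safe learner $\pi$, some member of the list has discounted reward at least that of $\pi$ minus $\epsilon'$, in all admissible models simultaneously.

*Proof.* The entries of an admissible row can be rounded up or down to multiples of $1/Q$ while keeping their sum equal to one. The rounded row is admissible because $q$ divides $Q$. Rounding all rows changes the distribution of the first $NT$ steps by at most $nNT/Q\le\epsilon$.

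Hence the learner obtained from a rational optimal solution of (4) has $P_m\ge\hat\theta-\epsilon$ for all $m\le N$ in every admissible model. Alg. 1 with $H=0$ turns it into a finite-memory learner that guarantees $\hat\theta-2\epsilon$ in every episode. On the other hand, (4) is a relaxation of Definition 2. Therefore
$$\hat\theta-2\epsilon\le\theta^*\le\hat\theta,$$
which proves (a). For (b), halve $\epsilon$ until $\hat\theta-2\epsilon\ge Pr_{des}$.

For (c), use (a) to find a rational $\zeta\in(0,\theta^*-Pr_{des})$. Choose a rational $\alpha\in(0,1)$ and an integer $H$ with $(2\alpha+\gamma^{HT})/(1-\gamma)\le\epsilon'$. Set $\epsilon=\alpha\zeta/4$ and take the corresponding $N$. Fix a rational grid of action distributions so fine that rounding any learner to it changes the distribution of the first $H+N$ episodes by at most $\epsilon$.

There are finitely many grid learners for this horizon. For each, compute $\inf_M\min_{m\le H+N}P_m$ within $\epsilon$ by using a grid of models. Keep those whose computed value is at least $Pr_{des}+2\epsilon$, and apply Alg. 1 to them. The resulting learners are safe by Theorem 1.

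Now let $\pi$ be safe. With probability $\alpha$, replace it at the start by a learner that attains $\theta^*$. This mixture guarantees $Pr_{des}+4\epsilon$, so its rounding is kept. In every model, the corresponding member of the list is within $\alpha+\epsilon\le2\alpha$ of $\pi$ on the first $H$ episodes. It therefore loses at most $\epsilon'$ in discounted reward. ∎

### C. Reinforcement Learning Below the Critical Probability

In communicating aperiodic models, the margin can also be spent on exploration. We place the exploration at random times, as is done in incentive-compatible bandit algorithms [14].

**Theorem 3.** Suppose that every admissible model is communicating and aperiodic, and that $Pr_{des}<\theta^*$. Then one can construct a computable safe learner whose expected average reward converges to $J^*(M)$ in every $M\in\mathcal M$.

*Proof.* Let $\Gamma$ be the finite set of deterministic maps from within-episode state sequences to actions. A *plan* $\psi$ draws a member of $\Gamma$ at the start of each episode, with positive rational probabilities that depend only on the current state. Enumerate the plans as $\psi_1,\psi_2,\dots$.

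Under a plan, the starting states of the episodes form an irreducible aperiodic Markov chain. By the path argument in Lemma 1, it mixes at a geometric rate that is computable from $\psi$ and uniform over $\mathcal M$. Let $g_M(\psi)$ and $r_M(\psi)$ be the stationary satisfaction probability and reward per step. Both are continuous in the model and in the probabilities of the plan. We first show that
$$J^*(M)\le\sup\{r_M(\psi):g_M(\psi)>Pr_{des}\}, \tag{5}$$
where the set on the right is nonempty.

In a fixed model, any learner can make all random choices for an episode at its start. It thus selects a member of $\Gamma$. Consider the joint distribution of the starting state and this member, averaged over the first $m$ episodes. Every limit point $y$ is a *stationary flow*: it gives the final state of an episode the same distribution as the starting state. Stationary flows form a convex set, on which satisfaction probability and reward are linear.

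A learner satisfying (1) in $M$ yields a flow $y$ with its average reward and with satisfaction at least $Pr_{des}$. A learner attaining $\theta^*$ yields a flow $y'$ with satisfaction above $Pr_{des}$. Mixing $y'$ with a small amount of the flow of any plan makes it positive everywhere and keeps this strict inequality.

For every $\alpha\in(0,1)$, the flow $(1-\alpha)y+\alpha y'$ is then positive and has satisfaction above $Pr_{des}$. Normalizing it at each state gives a rule whose unique stationary flow it is. Approximating this rule by plans and letting $\alpha\to0$ proves (5).

By compactness of $\mathcal M$, there is $k_0$ such that every model has some $i\le k_0$ with $g_M(\psi_i)\ge Pr_{des}+5/k_0$. For a given $k_0$ this is a first-order statement about the reals, so $k_0$ can be found by Tarski's decision procedure. Increase $k_0$ until Theorem 2 supplies a learner $\pi_0$ that guarantees $Pr_{des}+1/k_0$.

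For $k\ge k_0$, *test $k$* consists of three steps.

1. Run each of $\psi_1,\dots,\psi_k$ long enough to estimate all their values $g_M$ and $r_M$ within $1/k$, with joint probability at least $1-1/k$.
2. Among the plans with estimated satisfaction at least $Pr_{des}+4/k$, select one with the largest estimated reward. Select $\psi_1$ if there is none.
3. Run the selected plan long enough for the starting state to be within $1/k$ of stationarity.

The mixing bounds and Chebyshev's inequality give a computable length of $n_k$ episodes for the test, valid for all models and starting states.

Divide time into consecutive stages $k=k_0,k_0+1,\dots$, where stage $k$ has $(k+1)n_k$ episodes. Start test $k$ at one of the first $kn_k$ episodes of the stage, chosen uniformly and independently. Follow $\pi_0$ before the first test, and the most recently selected plan between tests.

If the estimates of test $k$ are accurate, some plan qualifies, and the selected plan has $g_M\ge Pr_{des}+3/k$. Condition on the starting times of all tests. Allowing for estimation failure and mixing error, each episode of stage $k$ outside the test has satisfaction probability at least $Pr_{des}+1/k$. A given episode lies in the test with probability at most $1/k$. Since $Pr_{des}+1/k\le1$,
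$$P_m\ge(1-1/k)(Pr_{des}+1/k)\ge Pr_{des}.$$

Finally, fix a plan $\psi$ with $g_M(\psi)>Pr_{des}$. For large $k$ it qualifies whenever the estimates are accurate. Every episode of stage $k$ therefore has expected reward per step at least $r_M(\psi)-O(1/k)$. By (5), the lower limit of the expected average reward is at least $J^*(M)$. The upper limit is at most $J^*(M)$ because the learner is safe. ∎

## V. Learning at the Critical Probability

A safe learner also exists when $Pr_{des}=\theta^*$. We now show that it may be impossible to implement one, even by a program written for a single known MDP.

Encoding the halting problem is not enough for this, because a policy that simulates a machine is itself computable. Nor can the difficulty lie in finitely many initial decisions, because every nonempty, effectively closed, convex set in finite dimension contains a computable point [15]. We need infinitely many choices that remain open for arbitrarily long times, although the state distribution has only finitely many coordinates. We achieve this by storing the choices on a stack made of two real numbers.

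**Definition 3 (Linear System).** A *linear system* consists of a bounded rational box and finitely many rational affine equations and non-strict inequalities. Some of these constrain $\xi_0$, and the others constrain every pair $(\xi_t,\xi_{t+1})$. A *solution* is an infinite sequence in the box that satisfies them. It is *computable* if a program can approximate $\xi_t$ to any accuracy, given $t$.

### A. An Unpredictable Stack

We use the operations push, pop$(+1)$ and pop$(-1)$. A pop *matches* the push whose entry it removes. The next proof is a finite-injury argument in the style of Friedberg and Muchnik [16].

**Lemma 2.** There is a computable infinite sequence of operations, never popping an empty stack, with the following property. For every total computable $p:\mathbb N\to\{\pm1\}$, there is $k$ such that the $k$-th push is matched by pop$(-p(k))$.

*Proof.* Enumerate all programs and call each of them undefeated. A stack entry is a pair $(e,k)$, where $e$ is a program index and $k$ is the number of the push that created the entry. At stage $i=0,1,\dots$, do the following.

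1. In increasing order, push an entry for each undefeated $e\le i$ that has no entry on the stack.
2. Find the lowest entry $(e,k)$ such that program $e$ on input $k$ returns some $\sigma\in\{\pm1\}$ within $i$ steps. If there is one, remove all entries above it with pop$(+1)$, remove it with pop$(-\sigma)$, and declare $e$ defeated.

Stage $i$ pushes an entry for $i$, so the sequence is infinite. The stack always holds an initial segment of the undefeated indices, in increasing order. An entry for $e$ is thus removed only when an index at most $e$ is defeated.

Suppose that program $e$ computes $p$ and is never defeated. Each smaller index is defeated at most once, so $e$ eventually has an entry $(e,k)$ that is never removed. At a sufficiently late stage, program $e$ is seen to halt on $k$. An index at most $e$ is then defeated and the entry is removed, a contradiction. ∎

We represent the stack by a register $(y,z)\in[-2,2]\times[0,4]$ that starts at $(0,0)$. Let $\eta=1/12$. An operation relates the register to its next value $(y',z')$ by
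$$\begin{aligned}
\text{push:}\quad&|y'|\le1-\eta y, & z'&=1-2\eta y+\eta^2z,\\
\text{pop}(\sigma):\quad& y=\sigma(1-\eta y'), & z&=1-2\eta y'+\eta^2z'.
\end{aligned} \tag{6}$$
We also allow idle steps, which leave the register unchanged. The push is a reflection relation of the kind used in extended formulations of polytopes [17], [18].

**Lemma 3.** Consider any sequence of operations that never pops an empty stack. Some sequence of register values satisfies (6). In every such sequence, if a push is matched by pop$(\sigma)$, then $\sigma y\ge1/2$ immediately after that push.

*Proof.* Give each push the sign of its matching pop, or $+1$ if it has none. Define $\omega_0=0$. A push with sign $\sigma$ sets $\omega'=\sigma(1-\eta\omega)$, a pop restores the value held before the matching push, and an idle step keeps the value. Then $|\omega_t|\le2$ for all $t$, and $\sigma\omega'\ge1-2\eta$ after a push. At pop$(\sigma)$ we have $\omega=\sigma(1-\eta\omega')$. Hence $(y_t,z_t)=(\omega_t,\omega_t^2)$ satisfies (6).

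Now take any register sequence satisfying (6). A push gives $z'-y'^2\ge\eta^2(z-y^2)$, and a pop gives $z-y^2=\eta^2(z'-y'^2)$. Thus $z_t\ge y_t^2$ for all $t$, and
$$F_t:=z_t-2\omega_ty_t+\omega_t^2\qquad\text{satisfies}\qquad (y_t-\omega_t)^2\le F_t\le16.$$
At a push, $\omega'y'\le(1-\eta\omega)(1-\eta y)$, so
$$F'\ge1-2\eta y+\eta^2z-2(1-\eta\omega)(1-\eta y)+(1-\eta\omega)^2=\eta^2F.$$
At a pop, the same expansion holds with equality and with the two times exchanged, giving $F=\eta^2F'$. If $d_t$ is the height of the stack, it follows that $\eta^{-2d_t}F_t$ is nondecreasing.

Let $t$ be the time just after a push, and let $t'$ be the time just after its matching pop$(\sigma)$. Then $d_t=d_{t'}+1$, so $F_t\le\eta^2F_{t'}\le16\eta^2$. Consequently $|y_t-\omega_t|\le4\eta$ and $\sigma y_t\ge1-6\eta=1/2$. ∎

### B. Enforcing the Operations by Fixed Constraints

The constraints (6) change with the operation, whereas those of a linear system are the same at every step. We use linear programming duality to make a fixed system generate the operations. Below, $x^+$ denotes the coordinatewise positive part.

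**Lemma 4.** Let $C$ be a rational $d\times d$ matrix and $x_0^*\ge0$ a rational vector. Suppose that the sequence $x^*_{t+1}=(Cx_t^*)^+$ is bounded. Then there is a linear system in variables $(x,\lambda,g)$ that has a solution, and all of its solutions have $x=x^*$.

*Proof.* Let the integer $K$ bound the entries of $x^*$, and choose a rational $\beta\in(0,1)$ with $\beta\|C^\top\|_\infty\le1/4$. Use the box $x\in[0,K]^d$, $\lambda\in[0,2]^d$, $g\in[0,dK/(1-\beta)]$. The constraints are
$$x_0=x_0^*,\qquad g_0=\lambda_0^\top Cx_0^*,$$
$$x_{t+1}\ge Cx_t,\qquad \mu_t:=\mathbf 1-\lambda_t+\beta C^\top\lambda_{t+1}\ge0,\qquad g_t=\mathbf 1^\top x_{t+1}+\beta g_{t+1}.$$
For any bounded sequences $x$ and $\lambda$, telescoping gives
$$\sum_{t\ge0}\beta^t\big[\lambda_t^\top(x_{t+1}-Cx_t)+\mu_t^\top x_{t+1}\big]=\sum_{t\ge0}\beta^t\mathbf 1^\top x_{t+1}-\lambda_0^\top Cx_0. \tag{7}$$

In a solution, boundedness of $g$ gives $g_0=\sum_t\beta^t\mathbf 1^\top x_{t+1}$, so the right side of (7) vanishes. All products on the left are nonnegative, so they all vanish. Each coordinate of $\lambda_t+\mu_t$ is at least $1/2$. In each coordinate, therefore, either $x_{t+1}$ or $x_{t+1}-Cx_t$ is zero. This means that $x_{t+1}=(Cx_t)^+$, and so $x=x^*$.

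To construct a solution, take $x=x^*$. Let $E_t$ be the diagonal 0/1 matrix that marks the positive coordinates of $x^*_{t+1}$. The equations
$$\lambda_t=E_t(\mathbf 1+\beta C^\top\lambda_{t+1})$$
define a contraction on sequences in $[0,2]^d$, so they have a solution. For it, $\mu_t=(I-E_t)(\mathbf 1+\beta C^\top\lambda_{t+1})\ge0$, and the left side of (7) vanishes. Setting $g_t=\sum_{i\ge0}\beta^i\mathbf 1^\top x_{t+i+1}$ satisfies the remaining constraints. ∎

**Lemma 5.** There is a linear system that has a solution but no computable solution.

*Proof.* Counter machines can carry out any computation [19]. We fix one that announces the operations of Lemma 2 by visiting three designated control states, and simulate it by a recurrent network, in the spirit of [20].

Encode a configuration by a constant coordinate $1$, the indicator vector of the control state, and the number $u=2^{-i}$ for each counter with value $i$. The zero test is $(2u-1)^+$. For bits $e,e'$, negation is $1-e$ and conjunction is $(e+e'-1)^+$. For $a\in[0,2]$, the product $ea$ equals $(a+2e-2)^+$. The next code of a counter is selected among $u/2$, $u$ and $2u$ by such products.

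One machine step is therefore computed by a layered circuit whose gates take positive parts of rational linear combinations. All values are nonnegative and bounded. The constant coordinate is copied from layer to layer, so the gates need no additive constants.

Identify the output layer with the input layer, and initialize all other layers to zero. This gives a bounded sequence $x^*_{t+1}=(Cx^*_t)^+$ in which exactly one layer is nonzero at each time. The input-layer indicators of the three designated states are 0/1 flags that list the operations in order, separated by idle steps. One minus their sum is the flag for an idle step.

Take the system of Lemma 4 and add the register $(y,z)$ with initial value $(0,0)$. Write the conditions for each operation, including idle steps, as affine inequalities $\ell\ge0$. If $e$ is the flag of the operation, impose $\ell+K'(1-e)\ge0$, where the integer $K'$ bounds $|\ell|$ on the box. Since $x=x^*$ in every solution, these constraints enforce exactly the announced operations. A solution exists by Lemmas 3 and 4.

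Suppose that some solution is computable. Given $k$, find the time of the $k$-th push and compute a rational within $1/4$ of the value of $y$ just after it. Return $+1$ if this rational is positive and $-1$ otherwise. By Lemma 3, this total computable function predicts the sign of every matching pop, contradicting Lemma 2. ∎

### C. A Feasible Constraint That No Algorithm Can Satisfy

**Theorem 4.** There is a finite, communicating, aperiodic MDP with known rational transition probabilities, and a set $G$ of its states, with the following property. Let $T=1$, let $\phi$ be "be in $G$", and let $Pr_{des}=1/2$. Then $\theta^*=1/2$, so a safe learner exists, but no computable learner is safe.

*Proof.* Take the system of Lemma 5. After rescaling and adding slack coordinates, its box is $[0,1]^d$ and all of its constraints are equations. After padding with trivial equations, they are
$$\ell_j^0(\xi_0)=0,\qquad \ell_j(\xi_{t-1},\xi_t)=0\qquad(1\le j\le L,\ t\ge1).$$
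Scale these affine functions so that their absolute values are at most $1/2$ on the box.

The MDP has zero rewards and operates in rounds $t=0,1,\dots$ of $2L$ steps. Its actions are the vectors in $\{0,1\}^d$. The first action of round $t$ is recorded as $v_t$, and the other actions of the round have no effect. The state stores $v_{t-1}$ (a blank in round $0$), $v_t$, the position in the round, and one bit.

At step $2j-1$ of the round, the bit is set to one with probability $\frac12+\ell_j(v_{t-1},v_t)$ and to zero otherwise. In round $0$ we use $\ell_j^0(v_0)$ instead. The state after step $2j-1$ is in $G$ exactly when the bit is one. The state after step $2j$ is in $G$ exactly when the bit is zero.

Since $\ell_j$ is affine, these two episodes have satisfaction probabilities
$$\tfrac12+\ell_j(E[v_{t-1}],E[v_t])\qquad\text{and}\qquad\tfrac12-\ell_j(E[v_{t-1}],E[v_t]),$$
and likewise in round $0$. Hence a learner is safe if and only if $\xi_t=E[v_t]$ is a solution. Every solution arises in this way, by drawing the coordinates of $v_t$ independently with means $\xi_t$. Thus a safe learner exists.

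To make the MDP communicating and aperiodic, add one more action. From any existing state it leads through three new states outside $G$, in which actions have no effect. The third new state leads to a uniformly random state.

A safe learner almost surely never uses this action. Otherwise, let $i$ be the first time at which a new state has positive probability, and take the odd time $i'\in\{i,i+1\}$. No run has left the new states by time $i+2$. Every run is therefore in $G$ at most once at the times $i'$ and $i'+1$. The runs that entered the new states at time $i$ are in $G$ at neither. The two satisfaction probabilities then sum to less than one, contradicting safety. Every run is also in $G$ at most once at times $1$ and $2$, so $\theta^*=1/2$.

Finally, consider a computable learner. The probability of each finite history can be approximated from below by enumerating the outcomes of its coin flips. The probabilities of the finitely many histories of a given length sum to one, so they can be computed to any accuracy. If the learner were safe, $(E[v_t])_{t\ge0}$ would be a computable solution, contradicting Lemma 5. ∎

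Exact optimization can force a learner into this situation even when the constraint itself has a margin.

**Corollary 1.** Each of the following holds in some fully known finite MDP with $\theta^*=1$.

(a) The constraint can be satisfied with probability one from every state, so the hypothesis of [1, Theorem 1] holds. For $Pr_{des}=1/2$, some safe learner maximizes the discounted reward, but no computable safe learner does.

(b) For every $Pr_{des}\in[1/2,1)$, every computable safe learner has average reward strictly below $J^*(M)$.

*Proof.* Give reward one to all state-action pairs in the MDP of Theorem 4, and add an absorbing state in $G$ with reward zero.

(a) Add an action with reward zero that leads from every state to the absorbing state. The optimal value is $1/(1-\gamma)$. It is attained exactly by the safe learners that almost surely never use this action, and none of them is computable.

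(b) Instead, add an initial state with two choices. One leads to the absorbing state. The other leads to a copy of the old initial state, and this copy is placed in $G$. If the second choice has probability $x$, the average reward is $x$.

For $x>0$, let $p_m$ be the satisfaction probability of episode $m+1$ conditional on that choice. Safety means that $1-x+xp_m\ge Pr_{des}$ for all $m$. Since $\min(p_1,p_2)\le1/2$, it requires $x\le2(1-Pr_{des})$. At equality, safety holds exactly when $p_m\ge1/2$ for all $m$. This is attainable, so $J^*(M)=2(1-Pr_{des})$. A computable learner attaining it would have computable conditional history probabilities, which the proof of Theorem 4 excludes. ∎

Part (b) shows that Theorem 3 does not extend to all problems satisfying Assumption 1.

## VI. Case Study

We illustrate the critical probability with an example that can be solved by hand. A robot starts at a dock. It may wait there, or it may try to reach a work site, which succeeds with an unknown probability $p\in[1/2,1]$ and otherwise leaves it at the dock. From the work site it always returns to the dock. Let $T=1$, and let $\phi$ require the robot to be at the work site.

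An episode that starts at the work site must fail. A condition imposed on every starting state, as in [1], therefore certifies no positive probability. If the robot were reset after every episode, it could guarantee $1/2$.

The critical probability is $1/3$. For $p=1/2$, every learner has $P_2\le(1-P_1)/2$, so $\theta^*\le1/3$. Conversely, let the robot try with probability $2/3$ in the first episode and always try afterwards. Then $P_1=2p/3$ and $P_2=p(1-2p/3)$, and both are at least $1/3$ on $[1/2,1]$. Since $P_{m+1}=p(1-P_m)$, each later term lies between the two preceding ones.

All these models are communicating and aperiodic. Theorem 3 therefore provides safe learning with optimal average reward for every $Pr_{des}<1/3$.

## VII. Conclusion

We studied when a per-episode probabilistic TL guarantee can be delivered by an algorithm in a system without resets. If the prior intervals determine the MECs and their periods, the critical probability is computable and finite memory suffices below it. For communicating aperiodic models, the optimal constrained average reward can also be learned below it. At the critical probability a safe learner always exists, but there may be no computable one, even for a known model. It remains open whether the critical probability is computable without Assumption 1, when arbitrarily unlikely transitions can change the long-run structure of the MDP.
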